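# Domain Randomization of Width $r$ Has Worst-Case Misspecification Margin of Order $r^{3/2}$ for Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much unmodeled dynamics a linear quadratic regulator survives when it is trained by domain randomization. The setting is discrete-time static state feedback. If all entries of $(A,B)$ are randomized over a ball of radius $r\le1$ about the nominal plant, then any gain with finite average cost tolerates every causal model error of $\ell_2$ gain below $r^{3/2}/10$. The constant is independent of the dimension, the plant and the cost weights.

The exponent cannot be improved. For each small $r$ we construct a two-state plant with expensive control, and a hidden state of gain $O(r^{3/2})$, that destabilize the domain randomized controller for every sampling distribution supported in the ball. Randomizing $h-1$ lagged terms as well changes the worst-case order to $r\sqrt{\min\{1,hr\}}$.

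For the confidence ellipsoid of Fujinami et al. (2025a), built from $N$ experiments, a model error of order $N^{-3/4}$ can therefore cause instability. On a fixed well-specified plant, the width can be raised to $o(N^{-1/4})$ with no first-order loss in excess cost. The exponent $1/4$ is sharp for uniform sampling from shrinking balls.

## 1 Introduction

A policy trained in simulation meets two kinds of error on hardware. The parameters of the simulator are inaccurate, and some effects, such as flexibility, friction or slow internal states, are absent from the simulator altogether. Domain randomization (DR) varies the parameters during training (Tobin et al., 2017; Peng et al., 2018). It addresses the first kind of error by construction, and it is widely hoped to cover the second.

Fujinami et al. (2025a) analyze the first kind for the linear quadratic regulator (LQR). They prove that sampling uniformly from a confidence ellipsoid gives the optimal $1/N$ decay of the excess cost, and they leave misspecification as an open direction. We take up that question for the plant

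$$X_{t+1}=\theta^\star Z_t+(\Delta Z)_t+W_t,\qquad Z_t=\begin{bmatrix}X_t\\U_t\end{bmatrix},\qquad \theta^\star=\begin{bmatrix}A&B\end{bmatrix}.\tag{1}$$

The unknown causal map $\Delta$ may be nonlinear, time varying and of unbounded memory. The learner ignores $\Delta$ and applies $U_t=KX_t$ with

$$K_{\sf DR}(\mathcal D)\in\operatorname*{argmin}_K\ \mathbf E_{\theta\sim\mathcal D}\,[C(K,\theta)],\tag{2}$$

where $C$ is the long-run average quadratic cost. How large a $\Delta$ is this controller sure to survive, and can a better choice of $\mathcal D$ help?

### 1.1 Contributions

- **A universal guarantee.** If the support of $\mathcal D$ contains the ball of radius $r\le1$ about $\theta^\star$ and (2) is finite, then every $\Delta$ of gain below $r^{3/2}/10$ is tolerated (Theorem 1). The proof gives a dimension-free inequality between the real and complex stability radii of a Schur stable matrix.
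- **A matching lower bound.** On a lightly damped oscillator that depends on $r$, no distribution supported in that ball does better than $O(r^{3/2})$ (Theorem 2). Both theorems extend to simulators with lagged terms.
- **Tuning the width is not enough.** Let $\mu^\star$ be the best margin of any static gain. Uniform sampling from a ball about $\theta^\star$ with the best radius attains order $(\mu^\star)^{3/2}$, and on some plants no more (Theorem 3).
- **Consequences for learning.** The three designs of Fujinami et al. (2025a) can all fail under a misspecification of order $N^{-3/4}$ (Corollary 4). Widening the ball raises the worst-case margin to order $N^{-3/8}$, and further widening can destroy the $1/N$ rate (Theorem 5).

### 1.2 Related Work

**Domain Randomization.** Average-cost synthesis over random plants goes back at least to Vidyasagar (2001). Recent work on LQR studies how to solve (2), by policy gradient (Fujinami et al., 2025b; Nguyen-Le and Matni, 2026), by policy iteration (Pasdar and Adib Yaghmaie, 2026), and over policies with memory (Fujinami et al., 2026). Our question concerns plants outside the simulated family.

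**Identification and Control.** Certainty equivalence attains the $1/N$ rate when the model class is correct (Mania et al., 2019). Rohrs et al. (1985) showed that unmodeled dynamics can destabilize adaptive controllers, and Theorem 2 is an example of that kind for DR. Gravell et al. (2020) derive margins against fixed parameter errors from designs with multiplicative noise.

**Robust Control.** The closest earlier work is the theory of stability radii (Hinrichsen and Pritchard, 2005). Dynamic and nonlinear perturbations are governed by the complex radius, and the ratio of the real radius to the complex one is unbounded. The classical example is a lightly damped oscillator, which we borrow. Trefethen (2007) likewise cautions against judging robustness by structured perturbations. Our proof uses the standard rank-two real perturbation (Van Loan, 1985). It also rescales an imaginary part against a real part, as the formula of Qiu et al. (1995) does. We are not aware of an earlier universal inequality with exponent $3/2$, of its version with memory, or of a lower bound of this kind for minimizers of (2).

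**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors. For a transfer function, $\|F\|_2^2=\frac1{2\pi}\int_{-\pi}^{\pi}\|F(e^{i\omega})\|_F^2\,d\omega$. We set $\Gamma_K=\begin{bmatrix}I\\K\end{bmatrix}$.

## 2 Problem Formulation

In (1), $X_1=0$ and the $W_t$ are independent $\mathcal N(0,I)$ vectors. For weights $Q,R\succ0$, the cost of a gain is

$$\limsup_{\tau\to\infty}\frac1\tau\,\mathbf E\sum_{t=1}^\tau\left(X_t^\top QX_t+U_t^\top RU_t\right).$$

We write $C(K,\theta)$ for this cost on the linear model $\theta$, and $K(\theta)$ for its minimizer. The map $\Delta$ has *gain at most* $\varepsilon$ if $\sum_{t\le\tau}\|(\Delta Z)_t\|^2\le\varepsilon^2\sum_{t\le\tau}\|Z_t\|^2$ for all $Z$ and $\tau$.

**Definition (Misspecification Margin).** The margin of $K$ at $\theta$ is

$$\mu(K,\theta)=\inf\left\{\frac{\|zv-\theta\Gamma_Kv\|}{\|\Gamma_Kv\|}:\ |z|\ge1,\ v\ne0\text{ complex}\right\}.$$

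It is zero if $K$ does not stabilize $\theta$. Otherwise it is the reciprocal of the $\mathcal H_\infty$ norm of $\Gamma_K(zI-\theta\Gamma_K)^{-1}$.

If $\Delta$ has gain $\varepsilon<\mu=\mu(K,\theta^\star)$, the small gain argument gives

$$\sum_{t\le\tau}\|Z_t\|^2\le(\mu-\varepsilon)^{-2}\sum_{t\le\tau}\|W_t\|^2,$$

so the cost on (1) is finite. No larger threshold has this property (Zhou et al., 1996).

### 2.1 Controller Synthesis Approaches

We allow the simulator to have memory. A *model of memory* $h$ is a tuple $\vartheta=(\vartheta_0,\dots,\vartheta_{h-1})$ of real matrices, with dynamics

$$X_{t+1}=\sum_{j=0}^{h-1}\vartheta_jZ_{t-j}+W_t$$

and $Z_t=0$ for $t\le0$. We identify $\theta$ with $(\theta,0,\dots,0)$ and define

$$\mathcal B_h(\theta,r)=\Big\{\theta+D:\ \sum_{j=0}^{h-1}\|D_j\|_F\le r\Big\}.$$

DR solves (2) for a distribution $\mathcal D$ on such models. Ordinary parameter randomization is the case $h=1$, where $\mathcal B_1$ is a Euclidean ball.

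In the data-driven setting, the learner observes $N$ trajectories of length $T$ with independent inputs $U_t\sim\mathcal N(0,\Sigma_u)$ and computes the least squares estimate $\hat\theta$. With $d_\theta$ the number of parameters, the confidence ellipsoid of Fujinami et al. (2025a) is

$$G=\Big\{\theta:\ \sum_{n=1}^N\sum_{t=1}^T\|(\theta-\hat\theta)Z_t^n\|^2\le16\big(d_\theta+\log\tfrac2\delta\big)\Big\}.$$

They compare three designs:

- **Certainty Equivalence (CE)** returns $K(\hat\theta)$.
- **Robust Control (RC)** minimizes $\sup_{\theta\in G}[C(K,\theta)-C(K(\theta),\theta)]$.
- **Domain Randomization (DR)** solves (2) with $\mathcal D$ uniform on $G$.

## 3 Misspecification Bounds for Domain Randomization

| Randomization | Width | Worst-case margin | Source |
|---|---|---|---|
| Parameters | $r$ | $r^{3/2}$ | Theorems 1, 2 |
| Parameters and $h-1$ lags | $r$ | $r\sqrt{\min\{1,hr\}}$ | Theorems 1, 2 |
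| Uniform on a ball about $\theta^\star$ | best for the plant | $(\mu^\star)^{3/2}$ | Theorem 3 |
| Confidence ellipsoid | $N^{-1/2}$ | $N^{-3/4}$ | Corollary 4 |
| Widest shrinking ball that keeps the $1/N$ rate | $N^{-1/4}$ | $N^{-3/8}$ | Corollary 4, Theorem 5 |

**Table 1.** Order of the margin of DR, in the worst case over plants and weights for which (2) is finite. The guarantees in the last two rows require that $\theta^\star$ lie in the sampling set shrunk by one half. The fourth row also takes the empirical Fisher information to be bounded.

### 3.1 A Guarantee for Every Plant

**Theorem 1.** *Let $h\ge1$ and $0<r\le1$. Let $\mathcal D$ be a distribution on models of memory $h$ whose support contains $\mathcal B_h(\theta^\star,r)$. Every gain $K$ with $\mathbf E_{\vartheta\sim\mathcal D}[C(K,\vartheta)]<\infty$ satisfies*

$$\mu(K,\theta^\star)\ \ge\ \frac{r}{10}\sqrt{\min\{1,hr\}}.$$

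The proof is in Appendix B. The bound does not involve $\|A\|$, $\|B\|$, $\|K\|$ or the value of the objective.

The case $B=0$, $K=0$, $h=1$ is a statement about matrices. Let $r_{\mathbb R}(A)$ and $r_{\mathbb C}(A)$ be the spectral-norm distances from a real Schur stable matrix $A$ to the real and to the complex matrices of spectral radius at least one. Both are at most one, and the theorem gives

$$\tfrac1{10}\,r_{\mathbb R}(A)^{3/2}\ \le\ r_{\mathbb C}(A)\ \le\ r_{\mathbb R}(A).\tag{3}$$

### 3.2 A Lower Bound for Every Sampling Distribution

Consider the oscillator

$$A=\begin{bmatrix}1&a\\-b&1-ab\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad a=\frac1h,\qquad b=72r.\tag{4}$$

The simulator omits one hidden state, which follows the position with a lag and exerts a weak force:

$$\xi_{t+1}=(1-\lambda)\xi_t+\lambda X_{t,1},\qquad \xi_1=0,\qquad(\Delta Z)_t=-\varepsilon\,\xi_t\,e_2.\tag{5}$$

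For $0<\lambda\le1$ this map has gain $\varepsilon$.

**Theorem 2.** *There are universal constants $c_0,c_1>0$ with the following property. Let $h\ge1$ and $0<r\le c_0/h$. Let $\theta^\star$ be the plant (4), with $Q=r^3I$ and $R=1$. There is a misspecification (5) of gain $\varepsilon\le c_1r\sqrt{hr}$ such that:*

1. *For every distribution supported in $\mathcal B_h(\theta^\star,r)$, the minimum in (2) is finite. Every gain whose objective is at most twice the minimum has infinite cost on (1).*
2. *The RC gain for any nonempty subset of $\mathcal B_1(\theta^\star,r)$ has infinite cost on (1).*
3. *Some static gain has margin at least $1/(8h)$.*

The proof is in Appendix C. A single $\Delta$ defeats all distributions, including off-center, anisotropic and finitely supported ones. For $hr>c_0$ and $r\le1/2$, Theorem 1 is sharp for a simpler reason. On the scalar plant $A=1-2r$, $B=0$, the zero gain has finite objective and no gain has margin above $2r$.

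The mechanism is easiest to see for $h=1$. The oscillator has frequency of order $\sqrt r$, so its position exceeds its velocity by a factor of order $r^{-1/2}$. A parameter error that feeds position into force changes the stiffness and does not excite the oscillation. All sampled models are therefore stabilized by damping of order $r$, and since control is expensive, DR supplies no more.

The hidden state also feeds position into force, but with a phase lag. It acts as negative damping of order $\varepsilon r^{-1/2}$, which prevails once $\varepsilon$ is a large multiple of $r^{3/2}$.

One could respond by increasing $r$. Another mode of the plant may then make (2) infinite.

**Theorem 3.** *Let $\mu^\star=\sup_K\mu(K,\theta^\star)$, and let $\mathcal U_w$ be uniform on $\mathcal B_1(\theta^\star,w)$.*

1. *For every stabilizable plant, (2) is finite for $\mathcal U_{\mu^\star/2}$, and its minimizers have margin at least $(\mu^\star)^{3/2}/30$.*
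2. *For every sufficiently small $r>0$, there are a three-state, single-input plant with $\mu^\star=r$, weights $Q=r^4I$ and $R=1$, and a misspecification of gain at most $c_2r^{3/2}$, with the following property. For every $w\ge0$, either the objective (2) for $\mathcal U_w$ is infinite at every gain, or all its minimizers have infinite cost on (1). The constant $c_2$ is universal.*

### 3.3 Consequences for Learning from Data

**Corollary 4.**

1. *Let $\mathcal D$ be uniform on an ellipsoid with center $\hat\theta$ and shortest semiaxis $\ell\le1$. Suppose $\theta^\star$ lies in the concentric ellipsoid of half the size. Then every gain with finite objective (2) has $\mu(K,\theta^\star)\ge\ell^{3/2}/30$.*
2. *Let $T=2$, $\Sigma_u=1$ and $\delta\in(0,1)$. Let $r_N\ge N^{-1/2}$ tend to zero. For all large $N$ there are a two-state plant, weights, and a misspecification of gain $O_\delta(r_N^{3/2})$ such that the following holds with probability at least $1-\delta$. CE, RC on $G$, and DR with any distribution supported in $G\cup\mathcal B_1(\hat\theta,r_N)$ all have infinite cost on (1). The same plant admits a gain with margin at least $1/8$.*

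For $G$, the shortest semiaxis is of order $N^{-1/2}$ when the empirical Fisher information is of order one. Taking $r_N=N^{-1/2}$ gives the fourth row of Table 1. The ellipsoid covers parameter errors of order $N^{-1/2}$, but in the worst case it covers unmodeled dynamics only of order $N^{-3/4}$.

To guarantee a margin of order $N^{-1/2}$, one needs width of order $N^{-1/3}$. The general bound of Fujinami et al. (2025a) charges for the variance of $\mathcal D$, which at this width is of order $N^{-2/3}$. A Taylor expansion shows that the true charge is much smaller.

**Theorem 5.** *Fix a stabilizable $\theta^\star$ and weights $Q,R\succ0$. There are $r_0,L>0$, depending on these, with the following property. If $\|\hat\theta-\theta^\star\|_F\le r_0$, $r\le r_0$, and $\mathcal D$ has mean $\hat\theta$ and support in $\mathcal B_1(\hat\theta,r)$, then*

$$\|K_{\sf DR}(\mathcal D)-K(\hat\theta)\|\le Lr^2.$$

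*If the plant is scalar with $AB\ne0$ and $Q=R=1$, and $\mathcal D$ is uniform on $\mathcal B_1(\hat\theta,r)$, the left side is also at least $r^2/L$.*

*Consequently, suppose $\Delta=0$, $\hat\theta-\theta^\star=O_P(N^{-1/2})$ and $r=r_N\to0$. Then the excess costs of DR and CE differ by $O_P(r_N^2N^{-1/2}+r_N^4)$. In the scalar case above, $N$ times the excess cost of DR diverges in probability if $N^{1/4}r_N\to\infty$.*

Any width $o(N^{-1/4})$, including $N^{-1/3}$, thus preserves the leading term of CE. This statement concerns a fixed plant, whereas the margins in Table 1 are worst cases over plants. Both results of this subsection are proved in Appendix D.

## 4 Discussion

**Algorithmic considerations.**

- **Choice of width.** For a guarantee against unmodeled dynamics of gain $\varepsilon$, parameter randomization needs width of order $\varepsilon^{2/3}$.
- **Choice of memory.** A worst-case margin proportional to $r$ needs memory of order $1/r$. A fixed number of lags changes only the constant.
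- **Worst-case synthesis.** RC over a set of real parameters fails on the same example. Designs with an explicit $\mathcal H_\infty$ constraint, such as that of Dean et al. (2020), control the margin directly.

**Theoretical extensions.**

- **Finitely many scenarios.** Theorem 2 covers minimizers of sample averages. Theorem 1 requires a support that contains a full ball, so it covers neither finitely many scenarios nor randomization of a few physical parameters.
- **Instance dependence.** Our hard plants and weights depend on $r$. Some dependence is unavoidable, because on a fixed instance the DR gain tends to the LQR gain as $r\to0$. The constants in the lower bounds are large and have not been optimized.
- **Other settings.** We have not treated policies with memory. Inequality (3) has no scale-free analogue in continuous time, where both radii are homogeneous in $A$ and their ratio is unbounded.

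## 5 Conclusion

For static LQR gains, randomizing all parameters over a ball protects against dynamics that the simulator cannot represent, provided the average cost is finite. In the worst case this protection is of order $r^{3/2}$, and no reshaping of the distribution within the ball improves it. A confidence ellipsoid is therefore narrower than robustness to misspecification requires. It is also narrower than asymptotic efficiency allows.

## Appendix A. Preliminaries

For a model $\vartheta$ and a gain $K$, put $\vartheta(z)=\sum_j\vartheta_jz^{-j}$ and

$$\Phi(z)=zI-\vartheta(z)\Gamma_K.$$

The transfer function from $W$ to $X$ is $\Phi^{-1}$. We say that $K$ *stabilizes* $\vartheta$ if $\det\Phi$ has no zero in $|z|\ge1$. In that case

$$C(K,\vartheta)=\|Q^{1/2}\Phi^{-1}\|_2^2+\|R^{1/2}K\Phi^{-1}\|_2^2.$$

Otherwise $\Phi^{-1}$ has a pole in $|z|\ge1$, and the cost is infinite because $Q\succ0$.

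In either case the cost is the sum of the weighted squares of the impulse response coefficients. It is therefore lower semicontinuous and at least $\lambda_{\min}(R)\|K\|_F^2$. By Fatou's lemma, (2) has a minimizer whenever it is finite at some gain.

The models for which $\det\Phi$ has a zero in $|z|>1$ form an open set. This gives the following fact.

**(F)** *If $K$ has finite average cost under $\mathcal D$, then no model in the support of $\mathcal D$ has a zero of $\det\Phi$ in $|z|>1$.*

## Appendix B. Proof of the Guarantee

**Lemma 6.** *Let $f$ be analytic on $\{|z|>1\}\cup\{\infty\}$, with $f(\bar z)=\overline{f(z)}$. Suppose $f$ takes no real value of modulus at least one. If $f(z)$ is purely imaginary, then*

$$|f(z)|\le\frac{2|\operatorname{Im}z|}{|z|^2-1}.$$

*Proof.* The map $J(u)=2u/(1+u^2)$ sends the unit disc conformally onto the plane slit along $(-\infty,-1]$ and $[1,\infty)$. Hence $\phi(u)=J^{-1}(f(1/u))$ maps the disc into itself and commutes with conjugation. The Schwarz–Pick inequality for the pair $u,\bar u$ reads

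$$\frac{2|\operatorname{Im}\phi(u)|}{1-|\phi(u)|^2}\le\frac{2|\operatorname{Im}u|}{1-|u|^2}.$$

Take $u=1/z$, so that the right side is the claimed bound. The values $J(it)=2it/(1-t^2)$ with $-1<t<1$ cover the imaginary axis. Thus $\phi(u)$ is purely imaginary, and the left side equals $|f(z)|$. ∎

### B.1 Proof of Theorem 1

Write $\theta=\theta^\star$ and $\kappa=\sqrt{\min\{1,hr\}}$.

**Reduction to strict stability.** Let $\tau>1$ and $\vartheta'\in\mathcal B_h(\theta/\tau,r/\tau^h)$. The model $\vartheta_j=\tau^{j+1}\vartheta'_j$ lies in $\mathcal B_h(\theta,r)$, and $\Phi_\vartheta(\tau z)=\tau\Phi_{\vartheta'}(z)$. By (F), $K$ stabilizes $\vartheta'$. The margin is 1-Lipschitz in $\theta$, so we may let $\tau\downarrow1$ at the end. It therefore suffices to prove the bound when $K$ stabilizes every model in $\mathcal B_h(\theta,r)$.

Under this assumption, for real $D$, $|z|\ge1$ and $v\ne0$,

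$$D(z)\Gamma_Kv=zv-\theta\Gamma_Kv\quad\Longrightarrow\quad\sum_j\|D_j\|_F>r.\tag{6}$$

**Setup.** By the maximum principle, the margin $\mu>0$ is attained at some $v$ and some $z=x+iy=e^{i\omega}$. After conjugation we may assume $y\ge0$. Let $\zeta=\Gamma_Kv$ and $d=zv-\theta\zeta$. Subscripts $1$ and $2$ will denote real and imaginary parts.

Multiply $v$ by a complex scalar so that $\zeta^\top\zeta\ge0$ and $\|\zeta_1\|=1$. Then $\zeta_1\perp\zeta_2$ and $\eta:=\|\zeta_2\|\le1$. Also $\|v_1\|\le1$, $\|v_2\|\le\eta$, and

$$d_1=xv_1-yv_2-\theta\zeta_1,\qquad d_2=yv_1+xv_2-\theta\zeta_2.$$

Put $\epsilon=\|d\|$, so that $0<\epsilon\le\sqrt2\,\mu$. Since $7\sqrt2<10$, it is enough to derive a contradiction from

$$\epsilon\le r\kappa/7.\tag{7}$$

**Step 1: the vector is nearly real.** If $\eta>0$, the real matrix $D_0=d_1\zeta_1^\top+\eta^{-2}d_2\zeta_2^\top$ satisfies $D_0\zeta=d$ and $\|D_0\|_F\le\epsilon/\eta$. By (6),

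$$\eta\le\epsilon/r.\tag{8}$$

This also holds if $\eta=0$.

**Step 2: the point $z$ is nearly real.** We claim that

$$y\le\frac{6\epsilon}{hr}.\tag{9}$$

We may assume $y>0$.

*Case $h=1$.* Define $t>1$ by $t^2-1=r^2/(4\epsilon y)$. Stretch the imaginary parts by $t$:

$$z'=x+ity,\qquad v'=v_1+itv_2,\qquad\zeta'=\Gamma_Kv'.$$

Direct multiplication gives

$$z'v'-\theta\zeta'=g+itd_2,\qquad g=d_1-(t^2-1)yv_2.$$

By (7) and (8), $\|g\|\le r/7+r/4\le r/2$. Absorb this real residual into the model by setting $\theta'=\theta+g\zeta_1^\top$. Since $\zeta_1^\top\zeta'=1$,

$$z'v'-\theta'\zeta'=itd_2.\tag{10}$$

Now define

$$f(w)=\frac r{2\epsilon}\,\zeta_1^\top\Gamma_K(wI-\theta'\Gamma_K)^{-1}d_2.$$

This real rational function is analytic on $|w|\ge1$ and at infinity, because $\theta'$ lies in the ball. Suppose $f(w)=p$ for some $|w|>1$ and some real $p$ with $|p|\ge1$. Then $w$ is a closed-loop eigenvalue of the model $\theta'+\frac r{2\epsilon p}d_2\zeta_1^\top$, with eigenvector $(wI-\theta'\Gamma_K)^{-1}d_2$. That model lies in $\mathcal B_1(\theta,r)$, which is impossible. So Lemma 6 applies to $f$.

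By (10), $f(z')=-ir/(2\epsilon t)$. Also $|z'|^2-1=(t^2-1)y^2$. The lemma gives $\frac r{2\epsilon t}\le\frac{2t}{(t^2-1)y}$, and so

$$ry\le\frac{4\epsilon t^2}{t^2-1}=4\epsilon+\frac{16\epsilon^2y}{r^2}\le4\epsilon+\frac{16}{49}\,ry.$$

The last step uses $\epsilon^2\le r^3/49$. Hence $y\le\frac{196}{33}\epsilon/r$, which proves (9).

*Case $h\ge2$.* Let $1\le j<h$ with $\sin j\omega\ne0$. The real vectors

$$p=\frac{\operatorname{Im}(z^jd)}{\sin j\omega},\qquad q=-\frac{\operatorname{Im}d}{\sin j\omega}$$

satisfy $p+z^{-j}q=d$. Apply (6) with $D_0=p\zeta_1^\top$ and $D_j=q\zeta_1^\top$. It follows that

$$|\sin j\omega|\le2\epsilon/r<1/2\qquad\text{for all }1\le j<h.$$

Let $\omega'$ be the distance from $\omega$ to $\pi\mathbb Z$. By induction on $j$, we have $j\omega'<\pi/6$ for all $j<h$. Therefore

$$(h-1)\omega'\le\frac\pi3\sin\big((h-1)\omega'\big)\le\frac{2\pi\epsilon}{3r}.$$

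Since $y\le\omega'$ and $h-1\ge h/2$, (9) follows.

**Step 3: move $z$ to the real axis.** Let $\sigma\in\{-1,1\}$ be nearest to $x$, so that $|\sigma-x|\le y^2$. Then

$$\sigma v_1-\theta\zeta_1=d_1+(\sigma-x)v_1+yv_2.$$

Apply (6) at the point $\sigma$, with the vector $v_1$ and $D_0=(\sigma v_1-\theta\zeta_1)\zeta_1^\top$. By (7), (8), (9) and $\kappa^2\le hr$,

$$r<\epsilon+y^2+y\eta\le\frac r7+\frac{36\kappa^2}{49h^2}+\frac{6\kappa^2}{49h}\le r.$$

This is the required contradiction. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Analysis of the Oscillator

Let $A,B$ be as in (4), with $0<a\le1$ and $0<b\le a/8$. Write $s=z-1$, $K=(k_1,k_2)$ and $\nu=b/24=3r$.

Call a $2\times2$ function $E$ *admissible* if it is real rational and proper, has no poles in $|z|\ge1$, and satisfies

$$\|E(z)\|\le\nu,\qquad\|E(z)-E(1)\|\le\nu|s|/a\qquad(|z|=1).$$

We study $\Phi=zI-A-BK-E$. If $\theta^\star+D\in\mathcal B_h(\theta^\star,r)$ and $\|K\|\le1$, then $E=D(z)\Gamma_K$ is admissible, because $|z^{-j}-1|\le j|s|$.

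**Lemma 7.** *Let $E$ be admissible, $\|K\|\le a/8$ and $\beta=\det\Phi(1)$. Then $|\beta-a(b-k_1)|\le ab/12$, and on the unit circle*

$$\big|\det\Phi(z)-(s^2-k_2s+\beta z)\big|\le\big(b/4+|k_1|\big)|s|.$$

*Proof.* Let $F=BK+E$, so that $\|F\|\le a/4$ on the circle. Expanding the determinant gives

$$\det\Phi=s^2+abz-s\operatorname{tr}F+g,\qquad g=-abF_{11}+bF_{12}-aF_{21}+\det F.\tag{11}$$

The determinant is bilinear in the rows, so $|\det F(z)-\det F(1)|\le\frac a2\|E(z)-E(1)\|$. Hence

$$|g(z)-g(1)|\le\big(ab+b+a+\tfrac a2\big)\nu|s|/a\le2\nu|s|.$$

The first row of $F$ has norm at most $\nu$, so $|\det F|\le a\nu/4$. This gives $|g(1)+ak_1|\le2a\nu$. Since $\beta=ab+g(1)$, the first claim follows.

The difference in the second claim equals $-s\operatorname{tr}E+g(z)-g(1)-g(1)s$. Its modulus is at most $(6\nu+|k_1|)|s|$. ∎

**Lemma 8 (Light damping suffices).** *Let $K=K_0:=(0,-b)$ and let $E$ be admissible. Then $\det\Phi$ has no zero in $|z|\ge1$, and*

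$$\|K_0\Phi^{-1}\|_2^2\le16b,\qquad\|\Phi^{-1}\|_2^2\le51/b^2.$$

*Moreover, $\|\Phi^{-1}(z)\|_F\le12$ when $|z|=1$ and $\operatorname{Re}z\le0$.*

*Proof.* Lemma 7 gives $ab/2\le\beta\le3ab/2$. Let

$$\chi=s^2+bs+\beta z=z^2-(2-b-\beta)z+(1-b).$$

This polynomial is Schur stable, since $\chi(1)>0$, $\chi(-1)>0$ and $|1-b|<1$. At $z=e^{i\omega}$,

$$\chi/z=\beta-(1-b/2)|s|^2+ib\sin\omega.$$

For $|\omega|\le\pi/2$, the imaginary part has modulus at least $b|s|/\sqrt2$. For $|\omega|\ge\pi/2$, the real part has modulus at least one. Thus $|\chi|\ge b|s|/2$ on the circle, and Lemma 7 gives $|\det\Phi-\chi|\le|\chi|/2$. By Rouché's theorem for $z^{-2}\det\Phi$ and $z^{-2}\chi$ on the exterior of the disc, $\det\Phi$ has no zero there.

The variance formulas for a second-order autoregression give

$$\Big\|\frac1\chi\Big\|_2^2=\frac{2-b}{b\beta(4-2b-\beta)}\le\frac2{ab^2},\qquad\Big\|\frac s\chi\Big\|_2^2=\frac2{b(4-2b-\beta)}\le\frac1b.$$

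The two rows of

$$\operatorname{adj}\Phi=\begin{bmatrix}s+ab+b-E_{22}&a+E_{12}\\-b+E_{21}&s-E_{11}\end{bmatrix}$$

have norms at most $|s|+2a$ and $|s|+2b$. Since $|\det\Phi|\ge|\chi|/2$,

$$\|e_1^\top\Phi^{-1}\|_2\le2\big(b^{-1/2}+\sqrt{8a}/b\big)\le7/b,\qquad\|e_2^\top\Phi^{-1}\|_2\le2\big(b^{-1/2}+\sqrt{8/a}\big)\le4b^{-1/2}.$$

These give both norm bounds. On the left half of the circle, $|\det\Phi|\ge1/2$ and each row of the adjugate has norm at most $4$. This gives the last claim. ∎

**Lemma 9 (Small cost forces a small gain).** *Let $R=1$ and $hr\le10^{-7}$. If $C(K,\vartheta)\le34b$ for some $\vartheta\in\mathcal B_h(\theta^\star,r)$, then $|k_1|,|k_2|\le10^4b$.*

*Proof.* The gain stabilizes $\vartheta$, and $\|K\Phi^{-1}\|_2^2\le34b$.

*A coarse bound.* For $|\omega|\le a$ we have $\|\Phi\|\le3a+2\|K\|$. If $\|K\|>a/8$, then $\|K\Phi^{-1}\|\ge\|K\|/\|\Phi\|\ge1/26$ on that interval. This gives $34b\ge a/(676\pi)$, contrary to $hr\le10^{-7}$. Hence $\|K\|\le a/8$, and Lemma 7 applies.

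*The first coordinate.* Suppose $|k_1|\ge2b$. For $|\omega|\le|k_1|$,

$$\|\Phi e_1\|\le|\omega|+b+|k_1|+\nu\le3|k_1|.$$

Since $k_1=(K\Phi^{-1})(\Phi e_1)$, we have $\|K\Phi^{-1}\|\ge1/3$ there. Thus $|k_1|/(9\pi)\le34b$. In all cases, $|k_1|\le1000b$.

*The second coordinate.* Suppose $k:=|k_2|\ge1001b$, so that $b/4+|k_1|\le k$. Stability implies $\beta=\det\Phi(1)>0$, and Lemma 7 gives $\beta<1$. Choose $\omega_0\in(0,\pi/3)$ with $|e^{i\omega_0}-1|^2=\beta$.

For $\omega\in[\omega_0,\omega_0+k]\subset(0,\pi/2)$ we have $|s^2+\beta z|=|s|^2-\beta\le2k|s|$. Lemma 7 then gives $|\det\Phi|\le4k|s|$. On the other hand,

$$K(\operatorname{adj}\Phi)e_2=k_1(a+E_{12})+k_2(s-E_{11}).$$

Because $E(1)$ is real, $|\operatorname{Im}E_{ij}|\le\nu|s|/a\le|s|/8$. The imaginary part of the last display therefore has modulus at least $k|s|(1/\sqrt2-1/4)$. So $|K\Phi^{-1}e_2|\ge1/9$ on this interval and on its reflection. This gives $k/(81\pi)\le34b$, and hence $k\le10^4b$. ∎

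**Lemma 10 (One hidden state defeats all small gains).** *Let $b\le\sigma\le a$. In (5) take $\lambda=\sqrt{a\sigma}$ and $\varepsilon=11\sigma^{3/2}a^{-1/2}$. Every gain with $|k_1|,|k_2|\le\sigma$ has infinite cost on (1).*

*Proof.* Apply the identity (11) with $F=BK-\frac{\varepsilon\lambda}{s+\lambda}e_2e_1^\top$. It gives

$$(s+\lambda)\det\Phi=(s+\lambda)(s^2+\alpha_1s+\alpha_0)+a\varepsilon\lambda,$$

where $\alpha_1=ab-k_2$ and $\alpha_0=a(b-k_1)$. Write this cubic as $s^3+p_2s^2+p_1s+p_0$, with roots $s_1,s_2,s_3$.

If all roots satisfy $|1+s_i|\le1$, they all have nonpositive real part. Then

$$p_2p_1-p_0=-(s_1+s_2)(s_1+s_3)(s_2+s_3)\ge0.$$

However, $|\alpha_1|\le2\sigma\le2\lambda$ and $|\alpha_0|\le2\lambda^2$, so

$$p_2p_1-p_0=\alpha_1(\lambda^2+\alpha_1\lambda+\alpha_0)-a\varepsilon\lambda\le10\sigma\lambda^2-11\sigma\lambda^2<0.$$

Hence some root has $|z|>1$. There $s+\lambda\ne0$, so this root is a zero of $\det\Phi$ and a pole of the transfer function from $W$ to $X$. ∎

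For $a=1$, Lemma 8 with constant $E$ gives $r_{\mathbb R}(A+BK_0)\ge b/24$. Lemma 10 with $\sigma=b$, together with the small gain theorem, gives $r_{\mathbb C}(A+BK_0)\le11b^{3/2}$. So the exponent in (3) is sharp already for $2\times2$ matrices.

### C.2 Proof of Theorem 2

Take $c_0=10^{-7}$ and $\sigma=10^4b\le a$. Use the misspecification of Lemma 10. Its gain is $11\sigma^{3/2}\sqrt h=c_1r\sqrt{hr}$ for a universal $c_1$. By Lemma 8,

$$C(K_0,\vartheta)\le16b+51r^3/b^2\le17b\qquad\text{for all }\vartheta\in\mathcal B_h(\theta^\star,r).\tag{12}$$

*Part 1.* By (12), the minimum in (2) is at most $17b$. A gain with objective at most $34b$ has cost at most $34b$ on some model of the ball. Lemmas 9 and 10 now apply.

*Part 2.* By (12), the worst-case gap of $K_0$ is at most $17b$, and $C(K(\theta),\theta)\le17b$ on the ball. The RC gain therefore has cost at most $34b$ on every model of its set. The same lemmas apply.

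*Part 3.* Take $K=(b-a,\ ab-2a)$. Then

$$zI-A-BK=(s+a)I+aS,\qquad S=\begin{bmatrix}-1&-1\\1&1\end{bmatrix},\qquad S^2=0,\qquad\|S\|=2.$$

For $|z|\ge1$ we have $|s+a|\ge a$, so the inverse has norm at most $3/a$. Since $\|\Gamma_K\|\le\sqrt6$, the margin is at least $a/(3\sqrt6)\ge a/8$. ∎

### C.3 Proof of Theorem 3

*Part 1.* The first impulse response coefficient of $\Gamma_K(zI-\theta^\star\Gamma_K)^{-1}$ is $\Gamma_K$, so $\mu^\star\le1$. A gain with margin above $\mu^\star/2$ stabilizes the compact ball of radius $\mu^\star/2$, and its cost is bounded on that ball. Now apply Theorem 1, using $10\cdot2^{3/2}<30$.

*Part 2.* Let $A$ be as in (4) with $a=1$, and take

$$\tilde A=\begin{bmatrix}A&0\\0&-1+r\end{bmatrix},\qquad\tilde B=e_2.$$

Below, $O(\cdot)$ hides universal constants.

Subtracting $r$ from the $(3,3)$ entry produces the closed-loop eigenvalue $-1$ for every gain, so $\mu^\star\le r$. The gain from part 3 of Theorem 2, extended by zero, attains $r$. If $w>r$, subtracting $w$ from that entry and applying (F) shows that the objective is infinite at every gain. It remains to treat $w\le r$.

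*The optimal value is $O(r)$.* Use the gain $\tilde K_0=(0,-b,0)$ on a model with perturbation $\|D\|_F\le r$. Write

$$D\Gamma_{\tilde K_0}=\begin{bmatrix}E_0&u\\v^\top&D_{33}\end{bmatrix},\qquad\gamma=r+D_{33},\qquad p=-1+\gamma.$$

Almost surely $0<\gamma\le2r$. We have $\|E_0\|\le\sqrt2\,r$ and

$$\|u\|^2+\tfrac12\|v\|^2\le r^2-D_{33}^2\le2r\gamma,$$

so $\|u\|\|v\|\le\sqrt2\,r\gamma$. Eliminating the third state leaves the oscillator with

$$E(z)=E_0+\frac{uv^\top}{z-p},\qquad E(z)-E(1)=-\frac s{1-p}\cdot\frac{uv^\top}{z-p}.$$

On the circle $|z-p|\ge\gamma$, and $1-p\ge1$. Hence $E$ is admissible, and the model is stable by Lemma 8.

Let $X_o$ and $W_o$ denote the first two coordinates, and $X_3$ and $W_3$ the third. Then

$$X_o=\Phi^{-1}\Big(W_o+\frac u{z-p}W_3\Big),\qquad X_3=\frac{v^\top X_o+W_3}{z-p}.$$

On the right half of the circle, $\|u/(z-p)\|\le1$. On the left half, $\|\Phi^{-1}\|_F\le12$, and $\|u/(z-p)\|_2^2\le\|u\|^2/\gamma\le2r$. Lemma 8 therefore gives stationary variances $O(r)$ for the input and $O(r^{-2})$ for $X_o$. Since $\|v\|^2\le\gamma$, the variance of $X_3$ is $O(r^{-2}\gamma^{-1})$. With $Q=r^4I$, the cost is $O(r+r^2/\gamma)$.

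Under $\mathcal U_w$ we have $D_{33}=wt$, where $t$ is one coordinate of a uniform point in the unit ball of $\mathbb R^{12}$. Its density is proportional to $(1-t^2)^{11/2}$. As $\gamma\ge r(1-|t|)$, we get $\mathbf E[1/\gamma]=O(1/r)$. The average cost is thus $O(r)$, uniformly in $w\le r$.

*Every minimizer has norm $O(r)$.* A minimizer $K$ has cost $O(r)$ on some model of the ball. Let $M$ be the closed-loop matrix of that model, and let $\Sigma=M\Sigma M^\top+I$ be its state covariance. Then

$$(\det M)^2=\det(I-\Sigma^{-1})\le1-1/\lambda_{\min}(\Sigma).$$

The cost is at least $\|K\|^2\lambda_{\min}(\Sigma)$, so

$$\|K\|^2\le O(r)\big(1-(\det M)^2\big).$$

In particular, $\|K\|\le1$ for small $r$. Now $M=\tilde A+O(r+\|K\|)$ and $\det\tilde A=-1+r$. Hence $\|K\|^2\le O(r)(r+\|K\|)$, which gives $\|K\|=O(r)$.

*Instability.* On the true plant the third state is autonomous, so it does not affect the transfer function from $W_o$ to $X_o$. Apply Lemma 10 with $\sigma$ a sufficiently large universal multiple of $r$. This gives one misspecification of gain $O(r^{3/2})$ that works for all $w\le r$. ∎

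## Appendix D. Proofs for the Data-Driven Setting

### D.1 Proof of Corollary 4

*Part 1.* By the triangle inequality in the norm of the ellipsoid, the ellipsoid contains $\mathcal B_1(\theta^\star,\ell/2)$. Apply Theorem 1.

*Part 2.* Use the plant and misspecification of Theorem 2 with $h=1$ and $r$ to be chosen. Since $X_1=0$, we have $\xi_1=\xi_2=0$. Experiments with $T=2$ are therefore unaffected by $\Delta$.

The regressors are $Z_1=(0,U_1)$ and $Z_2=(e_2U_1+W_1,U_2)$, and

$$\mathbf E[Z_1Z_1^\top+Z_2Z_2^\top]=\operatorname{diag}(1,2,2).$$

The joint law of the regressors and of

$$\hat\theta-\theta^\star=\Big(\sum_{n,t}W_t^nZ_t^{n\top}\Big)\Big(\sum_{n,t}Z_t^nZ_t^{n\top}\Big)^{-1}$$

does not depend on $r$. By the law of large numbers and the central limit theorem, there is a constant $c_\delta$ such that, for large $N$, $G\subseteq\mathcal B_1(\theta^\star,c_\delta N^{-1/2})$ with probability at least $1-\delta$.

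Choose $r=(1+c_\delta)r_N$. On this event, $G\cup\mathcal B_1(\hat\theta,r_N)\subseteq\mathcal B_1(\theta^\star,r)$. Theorem 2 now gives every claim, since CE is DR with a point mass at $\hat\theta$. ∎

### D.2 Proof of Theorem 5

We use the performance difference identity (Fazel et al., 2018). Suppose $K$ stabilizes $\theta=[A\ B]$, with state covariance $\Sigma\succeq I$, and let $P$ be the Riccati solution for $\theta$. Then

$$C(K,\theta)-C(K(\theta),\theta)=\operatorname{tr}\big((K-K(\theta))\Sigma(K-K(\theta))^\top(R+B^\top PB)\big)\ge\lambda_{\min}(R)\|K-K(\theta)\|_F^2.\tag{13}$$

Let $K^\star=K(\theta^\star)$. The cost is smooth near $(K^\star,\theta^\star)$, and by (13) its Hessian in $K$ is positive definite there. The map $K(\theta)$ is smooth near $\theta^\star$. Optimality of $K_{\sf DR}$ and (13) give

$$\lambda_{\min}(R)\,\mathbf E_{\mathcal D}\|K_{\sf DR}-K(\theta)\|_F^2\le\mathbf E_{\mathcal D}\big[C(K^\star,\theta)-C(K(\theta),\theta)\big].$$

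The right side tends to zero with $r_0$. For small $r_0$, both $K_{\sf DR}$ and $K(\hat\theta)$ therefore lie in a small ball about $K^\star$ on which $C(\cdot,\hat\theta)$ is uniformly strongly convex.

Expand the first-order condition about the mean $\hat\theta$. The linear term vanishes, so

$$0=\mathbf E_{\mathcal D}\nabla_KC(K_{\sf DR},\theta)=\nabla_KC(K_{\sf DR},\hat\theta)+O(r^2).$$

Strong convexity gives the upper bound.

In the scalar case, write $m=A+BK$, so that $C=(1+K^2)/(1-m^2)$. Its Laplacian in the parameters is

$$\Psi:=(\partial_A^2+\partial_B^2)C=C^2\,\frac{2+6m^2}{1-m^2}.$$

The uniform distribution on a disc of radius $r$ has covariance $r^2I/4$. Hence

$$0=\partial_KC(K_{\sf DR},\hat\theta)+\frac{r^2}8\,\partial_K\Psi(K_{\sf DR},\hat\theta)+O(r^3).$$

At $(K^\star,\theta^\star)$ we have $\partial_KC=0$ and $m=A/(1+B^2P)\ne0$. Therefore

$$\partial_K\Psi=\frac{16Bm\,C^2}{(1-m^2)^2}\ne0.$$

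For small $r_0$, it follows that $|\partial_KC(K_{\sf DR},\hat\theta)|$ is at least a constant times $r^2$. The function $\partial_KC(\cdot,\hat\theta)$ is Lipschitz near $K^\star$ and vanishes at $K(\hat\theta)$. This gives the lower bound.

Finally, the excess cost on $\theta^\star$ is smooth with zero gradient at $K^\star$, and $K(\hat\theta)-K^\star=O_P(N^{-1/2})$. A displacement of size $O(r_N^2)$ thus changes it by $O_P(r_N^2N^{-1/2}+r_N^4)$. In the scalar case with $N^{1/4}r_N\to\infty$,

$$\sqrt N\,|K_{\sf DR}-K^\star|\ge\sqrt N\,r_N^2/L-O_P(1)\to\infty$$

in probability, and (13) completes the proof. ∎
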